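\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\Act}{\mathcal{A}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\true}{\mathtt{true}}
\newcommand{\false}{\mathtt{false}}
\newcommand{\op}[1]{\mathsf{#1}}
\newcommand{\val}{\mathit{val}}
\newcommand{\size}[1]{\|#1\|}

\title{Least Fixpoints of Order One Count to $2^n$ on Every Transition System with $n$ Bisimulation Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Least Fixpoints of Order One Count on Every Transition System}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Many formulas of higher-order modal fixpoint logic (HFL) that arise in verification use only one kind of fixpoint. We show that, already at order~1, the difficulty of checking such formulas cannot be avoided by choosing the transition system. For a fixed finite set of actions, we translate an alternating register machine into an order-1 formula that has only least fixpoints and does not depend on the system. The formula can hold only if the machine accepts. If the machine accepts with values below $2^n$, the formula holds in \emph{every} system with at least $n$ reachable bisimulation classes. Hence this fragment is undecidable on every system with infinitely many such classes, and on every class of systems in which their number is unbounded. It is EXPTIME-complete on every polynomial-time constructible family whose $n$-th member has at least $n$ classes. Likewise, pushdown reachability games with an additional storage are decidable only if the storage is finite up to bisimilarity. The main obstacle is that least fixpoints cannot test a set of states for emptiness.
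\end{abstract}

\section{Introduction}

Higher-order modal fixpoint logic (HFL)~\cite{VV} extends the modal $\mu$-calculus with functions on predicates. Verification problems for functional programs reduce to HFL model checking, with the program as the formula and the specification as a labeled transition system (LTS)~\cite{KLB,KTW}. Hosoi, Kobayashi and Tsukada~\cite{HKT} gave a practical algorithm for finite LTSs. It rests on the fact that, on a finite LTS, a formula agrees with its sufficiently deep finite unfoldings, and it generates only those types that the unfoldings may need.

One would like to apply such an algorithm to infinite-state specifications, and there are reasons for hope. The $\mu$-calculus is decidable on all trees generated by higher-order recursion schemes~\cite{Ong}. There are also infinite-state systems on which all $\mu$-calculus fixpoints converge in finitely many steps~\cite{BSL}. Moreover, full HFL is often unnecessary: 83 of the 136 benchmarks in~\cite{HKT} use only least or only greatest fixpoints. These fragments express reachability and safety. The known lower bounds~\cite{ALS,LS,MO} use specially chosen systems, so they leave room for well-behaved infinite systems, and for families of finite systems on which checking is fast.

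We show that there is no such room, even at order~1 and with one kind of fixpoint. Fix a finite set of actions, and let $\size{\LL}\in\mathbb{N}\cup\{\infty\}$ be the number of bisimulation classes of reachable states of an LTS $\LL$. Formulas are presented as hierarchical equation systems (HESs).

\begin{theorem}\label{thm:main}
From an alternating register machine $M$ one can compute in polynomial time an order-1 HES $\EE_M$ with only least fixpoints, whose arity depends only on the number of registers of $M$, such that for every LTS $\LL$:
\begin{description}
\item[Soundness.] If $\LL\models\EE_M$, then $M$ accepts.
\item[Completeness.] If $1\le n\le\size{\LL}$ is an integer and $M$ accepts with all values below $2^n$, then $\LL\models\EE_M$.
\end{description}
\end{theorem}

Nothing is assumed about $\LL$: it may be nondeterministic, infinitely branching or non-computable. The theorem determines exactly the systems, and the classes of systems, on which order-1 safety or reachability is decidable. It also gives an exponential lower bound on all efficiently constructible families with enough classes. Finally, the construction yields a converse to the unfolding property used in~\cite{HKT}: one formula, with both kinds of fixpoints, disagrees with all its unfoldings on every system with $\size{\LL}=\infty$.

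The restriction to least fixpoints is the main difficulty. To count on an unknown system, a formula has to build many different sets of states and tell them apart. With greatest fixpoints it could test two sets for equality on the reachable states. With least fixpoints alone it cannot. We replace that test by one of bounded radius, and show that a formula can construct, from the system itself, a radius that suffices.

Section~\ref{sec:prelim} fixes notation and introduces a search operator. Section~\ref{sec:constr} describes $\EE_M$, and Section~\ref{sec:correct} proves Theorem~\ref{thm:main}. Section~\ref{sec:conseq} derives the consequences. Sections~\ref{sec:related} and~\ref{sec:concl} discuss earlier work and remaining questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{HFL Model Checking}

An LTS is a tuple $\LL=(Q,\Act,\to,q_0)$, where $\Act$ is the fixed finite set of actions and $Q$ is any set. An \emph{order-1 HES} is a list of equations $F\,x_1\cdots x_\ell=_\alpha\psi$ with $\alpha\in\{\mu,\nu\}$ and
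\[
\psi::=\true\mid\false\mid x\mid\psi\vee\psi\mid\psi\wedge\psi\mid\dia{a}\psi\mid[a]\psi\mid F\,\psi\cdots\psi .
\]
The parameters range over subsets of $Q$, and $F$ over monotone functions. Earlier equations are the outer fixpoints; see~\cite{HKT}. The first equation has no parameters, and $\LL\models\EE$ means that its value contains $q_0$. The \emph{arity} of an HES is the largest $\ell$.

An HES is \emph{$\mu$-only} if every $\alpha$ is $\mu$. It then denotes the least simultaneous solution of its equations. The \emph{dual} of an HES exchanges $\mu$ and $\nu$, $\vee$ and $\wedge$, $\dia{a}$ and $[a]$, and $\true$ and $\false$. On complemented arguments it computes the complement. The dual of a $\mu$-only HES is \emph{$\nu$-only}.

HFL is invariant under bisimulation~\cite{VV}. We therefore assume that \emph{all states are reachable and no two are bisimilar}, so that $\size{\LL}=|Q|$. A set of states is \emph{closed} if it contains the successors of its elements. Functions defined by a $\mu$-only HES are \emph{local}: arguments that agree on a closed set give results that agree on it. This follows by induction on the fixpoint approximants.

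Let $\Diamond R=R\cup\bigcup_a\dia{a}R$, and let $\Diamond^*R=\bigcup_l\Diamond^lR$ be the set of states that can reach $R$. The distance $d(s,R)$ is the least $l$ with $s\in\Diamond^lR$, or $\infty$ if there is none.

\begin{example}\label{ex:noAG}
No $\mu$-only HES expresses that $\dia{b}\true$ is empty on the reachable states. If it holds on a single $a$-loop, then one of its finite approximants does. That approximant is a modal formula, so it also holds on a long $a$-path that ends in a $b$-transition. \qed
\end{example}

An \emph{alternating register machine} has finitely many registers over $\mathbb{N}$, initially zero. An instruction resets a register, increments one, branches on the equality of two, branches existentially or universally, or accepts. The machine accepts if it has a finite accepting computation tree. Acceptance is $\Sigma^0_1$-complete already for deterministic machines with a fixed number of registers~\cite{SS}.

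\subsection{Programming with Least Fixpoints}

A \emph{partial set} is a pair $e=(e^+,e^-)$ of disjoint sets of states. It is true on $e^+$, false on $e^-$, and undefined elsewhere. If it is defined everywhere, we call it \emph{total} and identify it with $e^+$.

\emph{Expressions} are built from variables, $\true$, $\neg$, $\wedge$, $\dia{a}$, calls of one recursively defined function $\op{Next}$, and the operator $\op{first}$ below. An expression is compiled into a pair of formulas:
\[
\neg e=(e^-,e^+),\quad e\wedge e'=(e^+\wedge e'^+,\;e^-\vee e'^-),\quad \dia{a}e=(\dia{a}e^+,[a]e^-),
\]
and $\true$ becomes $(\true,\false)$. The function $\op{Next}$ becomes two $\mu$-equations. Disjunction, $\Diamond$ and conditionals are derived as usual. For tuples $u,v$, we write $u\oplus v$ for the union of the symmetric differences of corresponding components.

A \emph{family} is given by a tuple $u_\varepsilon$ and by \emph{steps} $f_1,\dots,f_r$, which are tuples of expressions. Its members are the tuples $u_w$ for words $w$, where $u_{wc}=f_c(u_w)$. Words are ordered by length and then lexicographically.

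Given a family and expressions $t(u)$ and $y(u)$, the expression $\op{first}(t;y)$ should return, at each state, the value of $y$ on the first member that makes $t$ true there. For $\pi\in\{+,-\}$ we compile its $\pi$-component as $G^\pi_=\,u_\varepsilon\,u_\varepsilon$, where
\[
G^\pi_b\,u\,v=_\mu\bigl(t^+(u)\wedge y^\pi(u)\wedge\theta_b\bigr)\vee\Bigl(t^-(v)\wedge\bigvee_c\bigwedge_{c'}G^\pi_{b[c,c']}\,f_c(u)\,f_{c'}(v)\Bigr).
\]
Here $b\in\{<,=,>\}$. The symbol $b[c,c']$ is the result of comparing $c$ with $c'$ if $b$ is $=$, and is $b$ otherwise. The formula $\theta_>$ is $t^-(v)$, and $\theta_<$ and $\theta_=$ are $\true$. Free variables are passed as further parameters.

\begin{lemma}\label{lem:first}
Fix a state $s$, and suppose that all $t(u_w)$ and $y(u_w)$ are partial sets.
\begin{enumerate}
\item[(i)] Suppose that, at $s$, $t(u_w)$ is true, $t(u_{w'})$ is false for all $w'<w$, and $y(u_w)$ is defined. Then $\op{first}(t;y)$ has the value of $y(u_w)$ at $s$.
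\item[(ii)] Let $\tau,\upsilon$ be Boolean functions on words that agree with $t(u_w)$ and $y(u_w)$ at $s$ whenever those are defined. If $s\in\op{first}(t;y)^\pi$, then there is a least $w$ with $\tau(w)$, and $\upsilon(w)$ is true if $\pi=+$ and false if $\pi=-$.
\end{enumerate}
In particular, $\op{first}(t;y)$ is a partial set.
\end{lemma}

\begin{proof}
The equations describe a reachability game at $s$. Player~0 spells a word $w$ and player~1 a word $w'$, one letter each per round, and $b$ compares the two words. Player~0 may continue only if $t(u_{w'})$ is false. She may stop and win if $t(u_w)$ is true, $s\in y^\pi(u_w)$, and either $w\le w'$ or $t(u_{w'})$ is false.

For (i), she spells the given word. For (ii), a winning play shows that $\tau$ holds somewhere. Let player~1 spell the least word $w_0$ with $\tau(w_0)$. Player~0 cannot continue beyond its length. She stops at a word $w$ with $\tau(w)$, so $w$ has the same length as $w_0$. As $t(u_{w_0})$ is not false, $w\le w_0$, and thus $w=w_0$. \qed
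\end{proof}

All constructs therefore preserve disjointness. By transfinite induction on the approximants of $\op{Next}$, every expression maps partial sets to partial sets.

\paragraph{Ranges.}
A \emph{range} is a family with a test $\mathit{stop}(u)$. At a state $s$, it consists of the members up to and including the first one that makes $\mathit{stop}$ true at $s$. We define $\exists u.\,t$ over the range as $\op{first}(t\vee\mathit{stop};t)$. The value of $y$ on the first witness is $\op{first}(t\vee\mathit{stop};y)$. By Lemma~\ref{lem:first}(i), both are defined at $s$ if such a stopping member exists and $t,y,\mathit{stop}$ are defined at $s$ up to that member. Nothing is required of later members.

\paragraph{Bounded tests.}
Let $\op{near}_Z(R)$ be $\op{first}$ applied to the family $(\Diamond^lZ,\Diamond^lR)_{l\ge0}$, with the first component as $t$ and the second as $y$. For total $Z,R$ it is defined on $\Diamond^*Z$, where it says that $d(s,R)\le d(s,Z)$.

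We call a test $E$ a \emph{view at $s$} if there is a set $K$ such that, for every total $R$, $E(R)$ is defined at $s$ and says that $R\cap K\neq\emptyset$. For instance, if $Z$ is total and $s\in\Diamond^*Z$, then $\op{near}_Z$ is a view at $s$, with $K$ the ball of radius $d(s,Z)$. Given $E$, we write $u\approx v$ for $\neg E(u\oplus v)$. For a view, this means that $u$ and $v$ agree on $K$.

\paragraph{Numbering a family.}
Given a family and a test $E$, define
\begin{align*}
\op{before}(v,v')&=\op{first}\bigl(u\approx v\vee u\approx v';\ \neg(u\approx v')\bigr),\\
\op{succ}(v,v')&=\op{first}\bigl(\op{before}(v,u);\ u\approx v'\bigr),\\
\op{last}(v)&=\neg\exists u.\ \textstyle\bigvee_c\op{before}(v,f_c(u)),
\end{align*}
where $u$ is the bound variable and the range in the third line stops at $u\approx v$.

\begin{lemma}\label{lem:number}
Suppose that all members of the family are total and that $E$ is a view at $s$. Number the $\approx$-classes $0,1,2,\dots$ in order of first occurrence, and let $\val(v)$ be the number of the class of $v$. For members $v,v'$, the following hold at $s$.
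\begin{enumerate}
\item[(i)] $\op{before}(v,v')$ is defined, and says that $\val(v)<\val(v')$.
\item[(ii)] $\op{succ}(v,v')$ is true if and only if $\val(v')=\val(v)+1$.
\item[(iii)] $\op{last}(v)$ is defined. If there are finitely many classes, it is true for some $v$. If moreover the steps preserve $\approx$, the range that stops at $\op{last}$ meets every class.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (i) and (ii) follow from Lemma~\ref{lem:first}. For (iii), $\op{last}$ is true on the class with the greatest number. Now let $\op{last}(v)$ be true, and let the steps preserve $\approx$. The range in the definition of $\op{last}(v)$ meets each class numbered at most $\val(v)$. Hence the steps never leave the union of these classes. This union contains $u_\varepsilon$, so it is the whole family. \qed
\end{proof}

\section{The Construction}\label{sec:constr}

By Lemma~\ref{lem:number}, a large family of total tuples provides a large counter. The task is thus to find a fixed finite set of steps that produces at least $2^n$ tuples whenever $n\le\size{\LL}$.

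\subsection{The Idea of the Construction}

Modal formulas separate the states of a finite LTS. Evaluating them in the obvious way needs an unbounded stack of sets, whereas a tuple has fixed length. The classical remedy is a recursive function that lists sets $X_0,X_1,\dots$, where $X_{i+1}$ is the first new set obtainable by one operation from $X_0,\dots,X_i$ (see Section~\ref{sec:related}). Three things go wrong in our setting.

First, each state decides for itself whether it belongs to $X_{i+1}$, and different states reach different parts of the LTS. We therefore run the recursion on one region $W$ at a time, chosen so that its states agree on all relevant tests. The region will turn out to be a strongly connected component.

Second, equality of sets cannot be tested (Example~\ref{ex:noAG}). We supply two further sets $Z$ and $T$. The states of $T$ look as far as their distance to $Z$, and the other states of $W$ copy their answers. If an answer is wrong, then the tested set itself yields a smaller region or a larger radius. Extremal parameters thus give correct answers.

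Third, the states of $W$ may differ only in their transitions into an already explored part $B$. The recursion must then search through the subsets of $B$, by running the whole construction on $B$. This search also tries useless parameters, so every call must return a total set even when its tests are wrong.

\subsection{The Set Machine}

A \emph{configuration} of the set machine is a tuple of partial sets, held in these registers:
\begin{itemize}
\item the \emph{static} registers $V,D,H$;
\item the \emph{general} registers, namely protected ones $p_1,\dots,p_7$ and a fixed number of scratch ones $y_1,y_2,\dots$, enough for the routines of Section~\ref{sec:complete};
\item the \emph{call} registers $Z,Z',T,T',W,B,X$.
\end{itemize}
Intuitively, $V$ is the part of the LTS in use, $D$ is the part already explored, and $H$ records the layers of $D$. We write $\op{init}(V,D,H)$ for the configuration in which all other registers are empty.

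There are finitely many instructions. Every assigned value is intersected with $V$, and ``clear'' means ``set to $\emptyset$''.
\begin{description}
\item[(G)] Assign to a general register $\true$, $g$, $\neg g$, $g\wedge g'$ or $\dia{a}g$, for any registers $g,g'$.
\item[(C1)] $Z,Z':=y_1$; clear $T,T',W,B,X$.
\item[(C2)] $Z':=\Diamond Z'$.
\item[(C3)] $T,T':=Z'\wedge y_2$; clear $W,B,X$.
\item[(C4)] $T':=\Diamond T'$.
\item[(C5)] $W:=T'\wedge y_3$; then $B:=D\wedge y_4\wedge\neg W$; clear $X$.
\item[(C6)] $X:=\op{Next}(B,H,W,Z,T;X)$.
\item[(U)] $D:=y_1$; $H:=y_2$; clear the call registers.
\end{description}
All instructions except (U) are \emph{safe}. A \emph{safe run} is a finite sequence of safe instructions.

It remains to define $\op{Next}(\kappa;X)$ for $\kappa=(B,H,W,Z,T)$. Its comparisons $\approx$ use the test
\[
E_\kappa(R)=\op{near}_T\bigl(T\wedge\op{near}_Z(R)\bigr).
\]
It uses two ranges:
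\begin{itemize}
\item $J$ starts at $\emptyset$, has the single step $x\mapsto\op{Next}(\kappa;x)$, and stops at $x\approx X$.
\item $I$ starts at $\op{init}(B,B,H\wedge B)$, has the safe instructions as steps, and stops at $\op{last}$.
\end{itemize}
The \emph{candidates} are
\[
W\wedge\neg(x\wedge x'),\qquad W\wedge\dia{a}x,\qquad W\wedge\dia{a}p_1(u),
\]
for $x,x'\in J$, $u\in I$ and $a\in\Act$. Here $p_1(u)$ is the content of $p_1$ in $u$. Candidates are ordered lexicographically by their form and action, and then by their positions in the ranges. A candidate $R$ is \emph{new} if $\neg\exists x\in J.\,R\approx x$. We define
\[
\op{Next}(\kappa;X)=W\wedge(\text{the first new candidate, or }\false\text{ if there is none}).
\]
This is an expression, obtained by nesting the two operations on ranges. The choice of the candidate is made separately at each state.

\subsection{The Formula}

A \emph{guess} is a triple $g=(u,v,v')$ of configurations. In the initial guess $g_0$, all three are $\op{init}(\true,\false,\false)$. A \emph{move} $h$ does one of two things. It applies any instruction to $u$ and resets $v,v'$ to the result, or it applies a safe instruction to $v$ or $v'$.

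A guess determines a family, generated from $u$ by the safe instructions $f_c$, and a test $\op{near}_{v\oplus v'}$. Below, $\approx$ and $\op{succ}$ refer to this family and test. Each register of $M$ is represented by a member $z_e$ of the family. The HES $\EE_M$ begins with
\[
S=_\mu\mathit{Guess}\ g_0,\qquad
\mathit{Guess}\ g=_\mu R_1\,g\,u\cdots u\ \vee\ \bigvee_h\mathit{Guess}\ h(g).
\]
For an instruction $\ell$ of $M$ with successors $\ell'$ and $\ell''$, it has an equation $R_\ell\,g\,\bar z=_\mu\psi_\ell$, where $\psi_\ell$ is as follows.
\[
\begin{array}{ll}
\text{accept:}&\true\\
\text{reset $e$:}&R_{\ell'}\,g\,\bar z[u/z_e]\\
\text{increment $e$:}&\mathit{Inc}_\ell\,g\,\bar z\,u\\
\text{compare $e,e'$:}\quad&((z_e\approx z_{e'})^+\wedge R_{\ell'}\,g\,\bar z)\vee((z_e\approx z_{e'})^-\wedge R_{\ell''}\,g\,\bar z)\\
\text{branch:}&R_{\ell'}\,g\,\bar z\vee R_{\ell''}\,g\,\bar z\quad\text{or}\quad R_{\ell'}\,g\,\bar z\wedge R_{\ell''}\,g\,\bar z
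\end{array}
\]
The increment searches for a successor:
\[
\mathit{Inc}_\ell\,g\,\bar z\,z=_\mu\bigl(\op{succ}(z_e,z)^+\wedge R_{\ell'}\,g\,\bar z[z/z_e]\bigr)\vee\bigvee_c\mathit{Inc}_\ell\,g\,\bar z\,f_c(z).
\]
Finally, $\EE_M$ contains the equations obtained by compiling the expressions. It is $\mu$-only and of order~1, and its size and arity are as claimed in Theorem~\ref{thm:main}.

\section{Correctness of the Construction}\label{sec:correct}

\subsection{Soundness}\label{sec:sound}

The equations for $\mathit{Guess}$, $R_\ell$ and $\mathit{Inc}_\ell$ call each other only under $\vee$ and $\wedge$. So if $\LL\models\EE_M$, there is a finite tree of such calls at $q_0$. It first selects a guess $(u,v,v')$ and then follows the instructions of $M$.

The members $u_w$ of the family need not be total. For a tuple $z$ of partial sets, let $\hat z$ be the tuple of their positive components. Let $K$ be the ball around $q_0$ of radius $d(q_0,\hat v\oplus\hat v')$. Number the tuples $\hat u_w$ modulo agreement on $K$, in order of first occurrence, and write $\val(z)$ for the number of $\hat z$.

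If a Boolean or modal expression is defined at a state, it keeps its value there when its arguments $z$ are replaced by $\hat z$. We now apply Lemma~\ref{lem:first}(ii) to $\op{near}$, $\op{before}$ and $\op{succ}$ in turn. For members $z,z'$, it gives the following at $q_0$:
\begin{itemize}
\item if $z\approx z'$ is defined, it says that $\val(z)=\val(z')$;
\item if $\op{before}(z,z')$ is defined, it says that $\val(z)<\val(z')$;
\item if $\op{succ}(z,z')$ is true, then $\val(z')=\val(z)+1$.
\end{itemize}
Also $\val(u)=0$. Replacing each $z_e$ by $\val(z_e)$ therefore turns the tree of calls into an accepting computation tree of $M$. \qed

\subsection{Completeness}\label{sec:complete}

We first show that calls return total sets, whether or not their tests are accurate.

A \emph{frame} is a tuple $\kappa=(B,H,W,Z,T)$ of total sets such that
\[
B\text{ is finite},\qquad B\cap W=\emptyset,\qquad W\subseteq\Diamond^*T,\qquad T\subseteq\Diamond^*Z .
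\]
Its \emph{chain} is given by $X_0=\emptyset$ and $X_{i+1}=\op{Next}(\kappa;X_i)$. A configuration is \emph{legal} if the following hold:
\begin{itemize}
\item all registers hold total subsets of $V$, the set $D$ is finite, and $B\subseteq D$;
\item $Z'\subseteq\Diamond^*Z$ and $T'\subseteq\Diamond^*T$;
\item $(B,H,W,Z,T)$ is a frame, and $X$ belongs to its chain.
\end{itemize}

\begin{lemma}\label{lem:total}
The chain of every frame consists of total subsets of $W$. Safe instructions preserve legality.
\end{lemma}

\begin{proof}
By inspection, every safe instruction other than (C6) preserves legality. So does (C6) if the chain of the current frame is total. It remains to prove the first claim. It is clear if $W=\emptyset$, and we prove the other cases by induction on $|B|$.

Consider the safe runs from $\op{init}(B,B,H\cap B)$. A call in such a run has a region $W_1\subseteq B$ and a base $B_1\subseteq B\setminus W_1$. Either $W_1=\emptyset$ or $|B_1|<|B|$. So all members of the family of $I$ are legal. Their components are subsets of $B$, so there are finitely many of them.

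For total $R$, the set $T\wedge\op{near}_Z(R)$ is total, because $T\subseteq\Diamond^*Z$. Thus $E_\kappa$ is a view at every $s\in W$. Its set $K$ is the union of the balls of radius $d(t,Z)$ around the states $t\in T$ nearest to $s$. By Lemma~\ref{lem:number}(iii), the range $I$ stops at every $s\in W$.

Now suppose that $X_0,\dots,X_i$ are total, and evaluate $\op{Next}(\kappa;X_i)$ at $s\in W$. Since $X_i\approx X_i$, the range $J$ stops at index $i$ or earlier. All candidates are therefore total, and all tests are defined at $s$. So $X_{i+1}$ is defined on $W$, and it is false outside $W$. \qed
\end{proof}

Consider a state that reaches only finitely many states. Its \emph{height} is the largest number of strongly connected components visited by a path from it. For a finite closed set $D$, let $D_h$ be the set of its states of height at most $h$.

A legal configuration is \emph{prepared} if $V$ and $D$ are closed and $H$ is the set of states of $D$ of odd height. Safe runs preserve this property. In a prepared configuration, $D_0=\emptyset$ and
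\begin{equation}\label{eq:layers}
D_{h+1}=D\setminus\Diamond^*\bigl(D\setminus(D_h\cup H_{h+1})\bigr),
\end{equation}
where $H_{h+1}$ is $H$ if $h+1$ is odd and $D\setminus H$ otherwise. Indeed, a state of height above $h+1$ reaches a state of height exactly $h+2$. On the finite closed set $D$, the operator $\Diamond^*$ is a finite power of $\Diamond$. Hence a safe run can compute any $D_h$ with a fixed number of scratch registers.

The central claim is that every subset of $D$ can be written in place:
\begin{quote}
$(P_h)$\quad From every prepared configuration and for every $C\subseteq D_h$, some safe run ends with $p_1\cap D_h=C$ and with all protected registers unchanged outside $D_h$.
\end{quote}
Nested uses of this claim keep their data on different layers of the same seven registers. No scratch value is kept across such a use, which is why a fixed number of registers suffices.

For the next lemma, fix a prepared configuration and a number $h$, and let $B=D_h$. Let $\Omega$ be given by one of two cases:
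\begin{enumerate}
\item[(a)] $\Omega=D_{h+1}$;
\item[(b)] $\Omega=V$, provided that $B=D$ and safe runs reach only finitely many configurations.
\end{enumerate}
Put $\Lambda=\Omega\setminus B$. A \emph{cell} is a nonempty set $W\subseteq\Lambda$ such that $B\cup W$ is closed. We say that $p_e$ \emph{stores} the set $p_e\cap\Lambda$. A scratch value $y\subseteq\Lambda$ can be stored by $p_e:=(p_e\setminus\Lambda)\cup y$.

A safe run is \emph{confined} if it changes no protected register outside $\Omega$ and does not change the sets stored in $p_1$ and $p_2$. The runs provided by $(P_h)$ are confined, and change no stored set at all.

\begin{lemma}\label{lem:cell}
Assume $(P_h)$, and let $p_2$ store a cell $Y$. Then some cell $W\subseteq Y$ is a finite strongly connected component and has the following property. For every $C\subseteq W$, a confined run stores $W$ in $p_3$ and $C$ in $p_4$.
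\end{lemma}

\begin{proof}
Call a pair $(W,R)$ \emph{attainable} if $W\subseteq Y$ is a cell, $R\subseteq B\cup W$, and some confined run stores $W$ in $p_3$ and $R\cap W$ in $p_4$. For example, $(Y,Y)$ is attainable.

After such a run, $(P_h)$ supplies $R\cap B$. So $R$, and every $\Diamond^lR$, can be computed on $V$ in a scratch register. In both cases (a) and (b), it follows that there are finitely many attainable pairs, and that for each of them the sequence $W\cap\Diamond^lR$ becomes constant.

\smallskip\noindent\emph{Choice of the region.}
Let $W$ be inclusion-minimal among the first components of attainable pairs. From now on, call $R$ attainable if $(W,R)$ is. For such $R$, either all states of $W$ reach $R$ or none does. Otherwise $W\setminus\Diamond^*R$ would be a smaller cell, and a confined run could store it.

\smallskip\noindent\emph{Choice of the radius.}
Among the attainable sets reachable from $W$, choose $Z$ to maximize $j=\max_{t\in W}d(t,Z)$. There is such a set, since $W$ is one. Put
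\[
T=\{t\in W\mid d(t,Z)=j\}.
\]
This nonempty set can be computed from $W$ and $Z$, so it is attainable. Hence $W\subseteq\Diamond^lT$ for some $l$. Thus $\kappa=(B,H,W,Z,T)$ is a frame, and instructions (C1)--(C5) can load it.

If $R$ is attainable and reachable from $W$, then $d(t,R)\le j=d(t,Z)$ for all $t\in T$. We obtain, for every attainable $R$:
\begin{equation}\label{eq:exact}
\begin{array}{l}
E_\kappa(R)\text{ is true throughout $W$ if $R$ is reachable from $W$,}\\
\text{and is false throughout $W$ otherwise.}
\end{array}
\end{equation}

\smallskip\noindent\emph{All tested sets are attainable.}
Let $X_0,X_1,\dots$ be the chain of $\kappa$, which is total by Lemma~\ref{lem:total}. Start with $W$ and $Z\cap W$ stored in $p_3$ and $p_4$. Without changing these, a confined run can store any $X_i$ in $p_5$, $p_6$ or $p_7$. It obtains $Z\cap B$ from $(P_h)$, loads $\kappa$, and applies (C6) $i$ times. By $(P_h)$ it can likewise store $W\cap\dia{a}C$ for any $C\subseteq B$.

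Combining at most three such operands and storing the result in $p_4$ shows that the following sets are attainable: every $X_i$, every $X_i\oplus X_{i'}$, and every $X_i\oplus R$ with $R$ a candidate. Every subset of $B$ is attainable as well. These include all sets to which the definition of $\op{Next}(\kappa;X_i)$ applies $E_\kappa$.

\smallskip\noindent\emph{The ranges are correct.}
By (\ref{eq:exact}), each test has the same value at all states of $W$. On the subsets of $W$ that are compared, $\approx$ is equality.

On the members of $I$, whose components lie in $B$, the relation $\approx$ is agreement on the set of states reachable from $W$. That set is closed, so by locality the safe instructions preserve $\approx$. By Lemma~\ref{lem:number}(iii), $I$ meets every class of its family. The configuration $\op{init}(B,B,H\cap B)$ is prepared, so by $(P_h)$ every $C\subseteq B$ occurs in that family as the content of $p_1$. Consequently every set $W\cap\dia{a}C$ with $C\subseteq B$ is a candidate.

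Suppose that $X_0,\dots,X_i$ are distinct. In the evaluation of $\op{Next}(\kappa;X_i)$, the range $J$ is then exactly this list, and all states of $W$ make the same choice. If some candidate lies outside the list, $X_{i+1}$ is such a candidate.

There are only finitely many attainable sets, so for some $i$ no candidate is new. Then $\{X_0,\dots,X_i\}$ is a Boolean algebra of subsets of $W$. It contains $W\cap\dia{a}R$ whenever $R$ is one of its elements or a subset of $B$.

\smallskip\noindent\emph{The region is a component.}
The atoms of this algebra and the singletons of $B$ partition the closed set $B\cup W$. By the closure property just stated, this partition is a bisimulation. No two states are bisimilar, so the atoms are singletons.

Hence $W$ is finite, and each of its subsets is some $X_i$ and thus attainable. In particular, each singleton of $W$ is reached by all states of $W$. Paths that leave $W$ enter the closed set $B$, so $W$ is a strongly connected component. \qed
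\end{proof}

\begin{lemma}\label{lem:write}
$(P_h)$ holds for every $h$.
\end{lemma}

\begin{proof}
$(P_0)$ is trivial. Assume $(P_h)$, let $C\subseteq D_{h+1}$, and use case (a). Store $\emptyset$ in $p_1$ and $\Lambda$ in $p_2$.

The set $Y$ stored in $p_2$ will always be a union of components of height $h+1$, so it is a cell unless it is empty. While it is nonempty, use Lemma~\ref{lem:cell} to store a component $W\subseteq Y$ and the set $C\cap W$. Add $C\cap W$ to the set stored in $p_1$, and remove $W$ from $Y$.

At the end, $p_1$ stores $C\cap\Lambda$. Finish by applying $(P_h)$ to $C\cap D_h$. No protected register has changed outside $D_{h+1}$. \qed
\end{proof}

\begin{lemma}\label{lem:many}
For every integer $n\le|Q|$, some sequence of instructions leads from $\op{init}(Q,\emptyset,\emptyset)$ to a legal configuration from which safe runs reach at least $2^n$ configurations.
\end{lemma}

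\begin{proof}
The initial configuration is prepared. Consider any prepared configuration with $V=Q$. We are done if safe runs reach infinitely many configurations. We are also done if $|D|\ge n$, by Lemma~\ref{lem:write}.

Otherwise $Q\setminus D$ is nonempty. Store it in $p_2$, and apply Lemma~\ref{lem:cell} in case (b), with $h$ so large that $D_h=D$. This gives a finite component $W$ such that $D\cup W$ is closed. Put $D\cup W$ in $y_1$. Put $H\cup W$ in $y_2$ if the height of $W$ is odd, and $H$ otherwise. Instruction (U) now yields a prepared configuration with a larger $D$. The process ends after at most $n$ rounds. \qed
\end{proof}

We can now prove completeness. Let $u$ be given by Lemma~\ref{lem:many}, and pick $2^n\ge2$ distinct configurations in its family. Among the pairs $v\neq v'$ of these, choose one that maximizes $d(q_0,v\oplus v')$. These distances are finite because all states are reachable.

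The guess $(u,v,v')$ is reachable from $g_0$. Its family is total by Lemma~\ref{lem:total}, and $\op{near}_{v\oplus v'}$ is a view at $q_0$ that separates the chosen configurations. So every number below $2^n$ is the value of a member. By Lemma~\ref{lem:number} and induction on the accepting computation tree of $M$, we have $\LL\models\EE_M$. This proves Theorem~\ref{thm:main}. \qed

\section{Consequences}\label{sec:conseq}

\subsection{Decidability and Complexity}

The lower bounds in Corollaries~\ref{cor:single}--\ref{cor:family} hold with a fixed bound on the arity.

\begin{corollary}\label{cor:single}
For an LTS $\LL$, the following are equivalent: (1) $\size{\LL}$ is finite; (2) HFL model checking on $\LL$ is decidable; (3) it is decidable for $\mu$-only order-1 HESs; (4) it is decidable for $\nu$-only order-1 HESs. If $\size{\LL}=\infty$, the problem in (3) is $\Sigma^0_1$-hard.
\end{corollary}

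\begin{proof}
(1) implies (2) by bisimulation invariance and decidability on finite LTSs~\cite{VV}. Clearly (2) implies (3), and (3) and (4) are dual. If $\size{\LL}=\infty$, then $\LL\models\EE_M$ if and only if $M$ accepts. \qed
\end{proof}

Order~1 cannot be lowered, since order~0 is the $\mu$-calculus~\cite{Ong}. The next statement also covers parameterized families of finite systems.

\begin{corollary}\label{cor:class}
Let $\mathcal{C}$ be any class of LTSs over $\Act$. Whether a given $\nu$-only order-1 HES holds in all members of $\mathcal{C}$ is decidable if and only if $\sup_{\LL\in\mathcal{C}}\size{\LL}<\infty$.
\end{corollary}

\begin{proof}
If the supremum is finite, then up to bisimilarity $\mathcal{C}$ consists of finitely many finite LTSs. Otherwise, the dual of $\EE_M$ holds throughout $\mathcal{C}$ if and only if $M$ does not accept. \qed
\end{proof}

\begin{corollary}\label{cor:family}
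Let $\LL_1,\LL_2,\dots$ be finite LTSs such that $\size{\LL_n}\ge n$ and $\LL_n$ is computable in time polynomial in $n$. Deciding $\LL_n\models\EE$, given $n$ in unary and a $\mu$-only order-1 HES $\EE$, is EXPTIME-complete.
\end{corollary}

\begin{proof}
Order-1 model checking is in EXPTIME~\cite{ALS}, which equals alternating polynomial space~\cite{CKS}. On a given input, an alternating Turing machine using space $s$ is simulated by a register machine $M$ that encodes the two halves of the tape as numbers. This $M$ has polynomial size, a fixed number of registers, and values below $2^n$ for some $n=O(s)$. It accepts if and only if $\LL_n\models\EE_M$. \qed
\end{proof}

Thus, on every family of this kind, fast model checking must rely on properties of the formulas.

A \emph{pushdown reachability game over $\LL$} has finitely many rules $(p,\gamma)\xrightarrow{a}(p',w)$ with $a\in\Act\cup\{\varepsilon\}$. A position consists of a control state, a stack and a state of $\LL$, initially $q_0$. The owner of the control state chooses a rule and, if $a\neq\varepsilon$, an $a$-successor in $\LL$. Player~0 wins when player~1 cannot move. Here $\LL$ plays the role of an arbitrary second storage.

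\begin{corollary}\label{cor:pd}
The winner of a given pushdown reachability game over $\LL$ is decidable if and only if $\size{\LL}$ is finite.
\end{corollary}

\begin{proof}
A finite bisimulation quotient can be put into the control states, and pushdown games are decidable~\cite{Wal}.

Conversely, a $\mu$-only order-1 HES defines such a game. Its control states are the subformulas of the right-hand sides. At $F\,\psi_1\cdots\psi_\ell$, this call is pushed and play moves to the body of $F$. At the $e$-th parameter, the top call is popped and play moves to its $e$-th argument. Player~0 owns $\vee$, $\dia{a}$ and $\false$, and player~1 owns $\wedge$, $[a]$ and $\true$.

Positions won by player~0 denote true formulas, by induction on her attractor. For the other direction, interpret $F$ as the function that maps sets $\bar d$ to her winning region for $F\,\bar x$, where $\bar x$ are read as propositions with values $\bar d$. Composing strategies shows that this interpretation is a pre-fixpoint of the equations, so it contains the least solution. Now apply Corollary~\ref{cor:single}. \qed
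\end{proof}

\subsection{Finite Unfoldings}

In the unfolding $\EE^{(m)}$ of~\cite[Sect.~3.1]{HKT}, each fixpoint variable has a budget, initially $m\ge1$. Unfolding a variable decrements its budget and resets the budgets of all later variables to $m$. A variable with budget zero is replaced by $\true$ if it is bound by $\nu$, and by $\false$ if it is bound by $\mu$. On a finite LTS, $\EE$ and $\EE^{(m)}$ agree for all large $m$. This property characterizes finiteness up to bisimilarity.

\begin{theorem}\label{thm:unfold}
There is an order-1 HES $\EE_\infty$, with both kinds of fixpoints, that holds exactly in the LTSs with $\size{\LL}=\infty$, although no $\EE_\infty^{(m)}$ holds in any LTS.
\end{theorem}

\begin{proof}
A \emph{numeral} is a guess $(u,v,v')$ with a fourth configuration $z$, which is reset and moved in the same way as $v$ and $v'$. It has value $j$ if its family has members $z_0=u,z_1,\dots,z_j$ such that every $\op{succ}(z_i,z_{i+1})$ and $z_j\approx z$ are true at $q_0$.

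By Section~\ref{sec:sound}, a numeral has at most one value, and the values are bounded if $Q$ is finite. By Section~\ref{sec:complete}, all values occur if $Q$ is infinite. Write $x\prec x'$ if both numerals have values and that of $x$ is smaller. A $\mu$-only system $\mathcal{P}$ defines $\prec$: it advances the two counters together, as in $\mathit{Inc}_\ell$, until the first matches its $z$, and then advances the second at least once until it matches. We include in $\mathcal{P}$ the equations for the moves.

Let $\Phi$ be the first-order sentence saying that $\prec$ is nonempty, irreflexive and transitive, and that $x\prec x'$ implies $\exists x''.\,x'\prec x''$. It holds for the numerals reachable by moves if and only if $Q$ is infinite. It has no finite model.

We translate $\Phi$, in negation normal form, into $\EE_\infty$. An existential quantifier becomes
\[
F\,\bar x\,x=_\mu\psi\vee\bigvee_hF\,\bar x\,h(x),
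\]
started at the initial numeral. A universal quantifier uses $\nu$ and $\wedge$ instead. Each variable also carries the complement of its tuple, updated by the dual of $\mathcal{P}$, and negated atoms use that dual. The quantifier equations come first, outermost first, followed by $\mathcal{P}$ and its dual.

In $\EE_\infty^{(m)}$, every call from a quantifier equation resets all later budgets. The system $\mathcal{P}$ mentions only its own variables, and so does its dual. Each is therefore interpreted by one fixed approximation, and the two approximations are dual to each other. Every quantifier ranges over the sequences of fewer than $m$ moves. So $\EE_\infty^{(m)}$ asserts that a certain relation on a finite set satisfies $\Phi$, which is impossible. \qed
\end{proof}

\section{Related Work}\label{sec:related}

Axelsson, Lange and Somla~\cite{ALS} proved that order-$k$ HFL model checking is $k$-EXPTIME-complete. Undecidability on context-free processes was known already for fixpoint logic with chop, the fragment of order and arity one~\cite{LS,MO}. Pushdown games are known to be undecidable with particular additional storages, such as an energy counter~\cite{AAH}, and Sa\u{g}lam and Zetzsche~\cite{SZ} regain decidability for some storages by changing the objective. These lower bounds concern chosen systems. Theorem~\ref{thm:main} uses a single reduction for all systems, finite or infinite, and needs only a reachability objective.

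Otto~\cite{Otto} and Bruse, Kronenberger and Lange~\cite{BKL} obtain computational power on arbitrary finite LTSs by ordering the bisimulation classes. Their logics are polyadic and have negation, so equality of states and of sets is definable. Neither is available here. Bruse, S\"alzer and Lange~\cite{BSL} showed that finite convergence of all $\mu$-calculus fixpoints does not force a finite bisimulation quotient. Theorem~\ref{thm:unfold} shows that the situation changes at order~1.

Several ingredients are classical. The dichotomy resembles Lipton's theorem~\cite{Lip} that, over a given structure, recursive programs either reach boundedly many states or can define arithmetic. The chain $X_0,X_1,\dots$ adapts the recursive enumeration of a generated substructure from the theory of program schemes~\cite{HKoT,Urz}. Those results assume a global equality test. The operator $\op{first}$ is a form of Moschovakis's stage comparison~\cite{Mos}, and $\op{last}$ follows Immerman's detection of the final stage of an induction~\cite{Imm}. Passing a set together with its complement is a standard way to remove negation; see Lozes~\cite{Loz} for HFL. What we add is the replacement of equality by self-generated bounded tests that are total even when wrong, the extremal argument of Lemma~\ref{lem:cell}, and its iteration in place over the components.

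\section{Conclusion}\label{sec:concl}

Order-1 least fixpoints can count to $2^n$ on every LTS with $n$ bisimulation classes. Finiteness up to bisimilarity is therefore exactly the condition under which safety or reachability formulas of HFL can be decided on a system. Extending type-based algorithms to infinite-state specifications requires restrictions other than the order and the kind of fixpoint. The arity of our formulas is constant but large. We do not know the least arity for which Corollary~\ref{cor:single} holds, nor whether it holds when recursive calls in argument position are forbidden.

\begin{thebibliography}{99}
\bibitem{AAH} Abdulla, P.A., Atig, M.F., Hofman, P., Mayr, R., Narayan Kumar, K., Totzke, P.: Infinite-state energy games. In: CSL-LICS (2014). arXiv:1405.0628
\bibitem{ALS} Axelsson, R., Lange, M., Somla, R.: The complexity of model checking higher-order fixpoint logic. Log. Methods Comput. Sci. 3(2) (2007)
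\bibitem{BKL} Bruse, F., Kronenberger, D., Lange, M.: Capturing bisimulation-invariant exponential-time complexity classes. arXiv:2209.10311 (2022)
\bibitem{BSL} Bruse, F., S\"alzer, M., Lange, M.: Finite convergence of $\mu$-calculus fixpoints on genuinely infinite structures. In: MFCS. LIPIcs, vol. 202, pp. 24:1--24:19 (2021)
\bibitem{CKS} Chandra, A.K., Kozen, D.C., Stockmeyer, L.J.: Alternation. J. ACM 28(1) (1981)
\bibitem{HKoT} Harel, D., Kozen, D., Tiuryn, J.: Dynamic Logic. MIT Press (2000)
\bibitem{HKT} Hosoi, Y., Kobayashi, N., Tsukada, T.: A type-based HFL model checking algorithm. In: APLAS. LNCS, vol. 11893, pp. 136--155 (2019). arXiv:1908.10416
\bibitem{Imm} Immerman, N.: Relational queries computable in polynomial time. Inf. Control 68 (1986)
\bibitem{KLB} Kobayashi, N., Lozes, \'E., Bruse, F.: On the relationship between higher-order recursion schemes and higher-order fixpoint logic. In: POPL, pp. 246--259 (2017)
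\bibitem{KTW} Kobayashi, N., Tsukada, T., Watanabe, K.: Higher-order program verification via HFL model checking. In: ESOP. LNCS, vol. 10801, pp. 711--738 (2018)
\bibitem{LS} Lange, M., Stirling, C.: Model checking fixed point logic with chop. In: FoSSaCS (2002)
\bibitem{Lip} Lipton, R.J.: A necessary and sufficient condition for the existence of Hoare logics. In: FOCS (1977)
\bibitem{Loz} Lozes, \'E.: A type-directed negation elimination. In: FICS (2015)
\bibitem{Mos} Moschovakis, Y.N.: Elementary Induction on Abstract Structures. North-Holland (1974)
\bibitem{MO} M\"uller-Olm, M.: A modal fixpoint logic with chop. In: STACS (1999)
\bibitem{Ong} Ong, C.-H.L.: On model-checking trees generated by higher-order recursion schemes. In: LICS, pp. 81--90 (2006)
\bibitem{Otto} Otto, M.: Bisimulation-invariant PTIME and higher-dimensional $\mu$-calculus. Theor. Comput. Sci. 224 (1999)
\bibitem{SZ} Sa\u{g}lam, I., Zetzsche, G.: Infinite-state games with energy objectives beyond counters. arXiv:2605.05935 (2026)
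\bibitem{SS} Shepherdson, J.C., Sturgis, H.E.: Computability of recursive functions. J. ACM 10(2) (1963)
\bibitem{Urz} Urzyczyn, P.: A necessary and sufficient condition in order that a Herbrand interpretation be expressive relative to recursive programs. Inf. Control 56 (1983)
\bibitem{VV} Viswanathan, M., Viswanathan, R.: A higher order modal fixed point logic. In: CONCUR (2004)
\bibitem{Wal} Walukiewicz, I.: Pushdown processes: games and model-checking. Inf. Comput. 164(2) (2001)
\end{thebibliography}

\end{document}
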